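# A Speed Limit for Collective Wisdom in Continuous-Time Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Abelson model, suitable constant susceptibilities lead a group to the minimum-variance combination of its members' uncorrelated guesses. We ask how soon a given accuracy can be reached when the susceptibilities may vary in time within $[0,1]$, independently of the opinions. Call inverse variance *expertise*, and let $\tau(s)$ be the longest mean time that the network's random walk needs to leave a group of total expertise at most $s$. On every strongly connected network and for $0<\delta\le1$, giving all agents expertise $(1+\delta)s$ takes time at least $\delta\tau(s)/4$. Conversely, one centrally designed schedule gives all of them expertise $s/(1+\delta)$ within time $\delta^{-3}\tau(s)$, up to a polylogarithmic factor. On reversible networks, uncoupled logistic growth of the susceptibilities suffices. On a star of $n$ equally accurate agents, it comes within a factor four of the minimum variance in time $O(\log n\log\log n)$, whereas every constant profile needs time $\Omega(\sqrt n\log n)$.

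## I. Introduction

A crowd can estimate an unknown quantity better than its members [1], but discussion does not always realize this advantage. Repeated averaging weights guesses by social power, which may have little to do with accuracy [2]. One remedy is to adjust how readily each person changes her mind. For the Abelson model [3], Baković, Como, Fagnani, Proskurnikov and Tegling [4] show that the consensus variance is minimal exactly when each susceptibility is proportional to the agent's centrality times her variance. They also give a distributed rule that learns such a profile. Related problems are solved for the French–DeGroot model in [5] and for the Friedkin–Johnsen model in [6].

These results concern the end of an infinitely long discussion. Finite-time wisdom is studied in [7] for fixed influence weights. Time matters here because the optimal profile makes peripheral agents almost stubborn, which can slow the discussion greatly. We therefore let the susceptibilities change during the discussion, a direction raised at the end of [4], and ask how much any such adaptation can achieve.

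The closest earlier results concern Markov chains. The spectral profile bounds the $L^2$ mixing time [8], and for reversible chains exit times characterize it up to constants [9]. There the chain is uncontrolled, and sets are measured by its stationary law. In our terms, expertise is proportional to centrality, so the crowd needs no correction. For non-reversible chains the spectral profile can also be quadratically off from exit times. Stopping rules [10] and controlled diffusion [11] reach other targets, but are tailored to one starting distribution, that is, to one agent. Our problem has arbitrary expertise, no reversibility, and one control that must serve all agents at once.

### A. Contributions and paper outline

We show that the only substantial obstacle to fast collective wisdom is an *echo chamber*: a group with little total expertise that outside opinions are slow to penetrate. Proposition 1 turns each such group into a lower bound for all bounded, opinion-independent susceptibilities. Theorem 2 nearly attains the bound on reversible networks by an explicit rule. Theorem 3, the main result, does so on every strongly connected network by a centrally designed schedule. The bounds match up to polylogarithmic factors in time, for any fixed relative slack in expertise.

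Section II states the results and Section III proves the two theorems. Section IV gives examples and Section V concludes.

## II. Problem setup

### A. Notation

Inequalities, products, quotients and scalar functions of vectors are taken entrywise. The all-ones vector is $\mathbf 1$, and $[p]$ is the diagonal matrix with diagonal $p$. For $p\ge0$ we write

$$p(A)=\sum_{j\in A}p_j,\qquad p_{\min}=\min_jp_j,\qquad \|f\|_p^2=\sum_jp_jf_j^2 .$$

The symbols $f_A$ and $M_A$ denote the subvector and the principal submatrix indexed by $A$. The norm $\|M\|_\infty$ is the largest absolute row sum. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### B. The Model

The agents form the set $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ gives weight $W_{ij}\ge0$ to agent $j$, and $L=[W\mathbf 1]-W$ is the Laplacian.

**Assumption 1.** The graph of $W$ is strongly connected and $W\mathbf 1\le\mathbf 1$.

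The second condition only fixes the unit of time. The centrality vector $\mu>0$ is defined by $\mu^\top L=0$ and $\mu(\mathcal V)=1$. The network is *reversible* if $[\mu]W$ is symmetric. This covers undirected networks, with or without normalization by degree.

Agent $i$ starts from $x_i(0)=\theta+\xi_i$. The errors $\xi_i$ are centered and uncorrelated, with variances $\sigma_i^2\in(0,\infty)$, and $\rho_i=\sigma_i^{-2}$ is the agent's expertise. Opinions follow

$$\dot x(t)=-[z(t)]Lx(t).\tag{1}$$

**Assumption 2.** The *schedule* $z:[0,\infty)\to[0,1]^n$ is measurable and does not depend on the opinions.

Some upper bound on $z$ is needed for time to be meaningful, and unequal bounds can be absorbed in the rows of $W$. The schedule may depend arbitrarily on $W$ and $\rho$. The learning rule of [4] has bounded trajectories and ignores the opinions, so after rescaling time it gives one such schedule. Both assumptions hold throughout.

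Write $x(t)=\Phi(t)x(0)$. The matrix $\Phi(t)$ is row-stochastic, and

$$\operatorname{Var}[x_i(t)]=\sum_j\Phi_{ij}(t)^2/\rho_j\ \ge\ 1/\rho(\mathcal V).\tag{2}$$

By [4, Proposition 2], a constant positive profile attains this minimum as $t\to\infty$ exactly when it lies on the ray

$$\mathcal Z^*=\{\alpha\mu/\rho:\alpha>0\}.$$

Let $T^*(s)$ be the infimum of the times $T$ at which some schedule gives $\operatorname{Var}[x_i(T)]\le1/s$ for every $i$. Such a bound persists under any continuation of the schedule, since later rows of $\Phi$ are convex combinations of earlier ones. In particular, it passes to the eventual consensus value.

Consider the random walk that jumps from $i$ to $j$ at rate $W_{ij}$. For a nonempty $A\subsetneq\mathcal V$, the number $(e^{-tL_A}\mathbf 1)_i$ is the probability that the walk from $i$ has not left $A$ by time $t$. Thus $L_A^{-1}=\int_0^\infty e^{-tL_A}dt\ge0$, and $\|L_A^{-1}\|_\infty$ is the largest mean exit time from $A$. Define the *echo-chamber time*

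$$\tau(s)=\max\{\|L_A^{-1}\|_\infty:\ A\neq\emptyset,\ \rho(A)\le s\}.$$

From now on, $\rho_{\min}\le s<\rho(\mathcal V)$ and $0<\delta\le1$. Taking a singleton shows that $\tau(s)\ge1$.

The following bound is proved in the Appendix. It adapts the exit-time argument of [9, Section 4.1] to controlled dynamics.

**Proposition 1.** *For every schedule, every $A\subsetneq\mathcal V$ and every $i\in A$,*

$$\operatorname{Var}[x_i(t)]\ge (e^{-tL_A}\mathbf 1)_i^2/\rho(A).\tag{3}$$

*Consequently, $T^*((1+\delta)s)\ge\delta\tau(s)/4$.*

To approach this limit, we first let the *odds* $z_i/(1-z_i)$ move outward along $\mathcal Z^*$. Their growth rate is set by a spectral profile in which sets are measured by expertise:

$$\lambda(s)=\min\left\{\frac{f^\top[\mu]Lf}{\|f\|_\mu^2}:\ f\ne0,\ \rho(\operatorname{supp}f)\le s\right\}>0 .$$

**Theorem 2.** *Put*

$$\Lambda=\log\frac{4s}{\delta\mu_{\min}\rho_{\min}},\qquad \kappa=\frac{\delta\lambda(s)}{24\log(\Lambda/\delta)},$$

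*and let the susceptibilities obey*

$$\dot z_i=\kappa z_i(1-z_i),\qquad \frac{z_i(0)}{1-z_i(0)}=\frac{\delta\rho_{\min}}4\,\mu_i\sigma_i^2.\tag{4}$$

*Then $\operatorname{Var}[x_i(t)]\le(1+\delta)/s$ for all $i$ and all $t\ge T:=\Lambda/\kappa$. If the network is reversible, then*

$$T\le24\,\delta^{-1}\Lambda\log(\Lambda/\delta)\,\tau(s).$$

To follow (4), an agent needs only her own $\mu_i\sigma_i^2$ and two shared constants. Without reversibility, this rule can be quadratically slower than $\tau(s)$, as Section IV shows. A different schedule closes the gap.

**Theorem 3.** *Put $\Gamma=\log\dfrac{4ns\,\tau(s)}{\delta\rho_{\min}}$. On every network there are a schedule and a time $T=O(\delta^{-3}\Gamma^8\tau(s))$ such that*

$$\Phi_{ij}(T)\le(1+\delta)\rho_j/s\qquad\text{for all }i,j.$$

*By (2), it follows that $T^*(s/(1+\delta))=O(\delta^{-3}\Gamma^8\tau(s))$.*

The lower bound (3) holds even if the schedule is chosen for agent $i$ alone. Serving all agents with one schedule is therefore nearly as fast as serving only the worst-placed agent. Theorem 3 involves neither the mixing time nor the centralities, and it applies even when $T$ is far too short for consensus.

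## III. Analysis

### The dynamics in the new variables

Fix a horizon $T$ and an agent $i$. Row $i$ of $\Phi(T)$ is $q(T)^\top$, where $q$ solves the adjoint equation in the reversed time $r=T-t$:

$$\frac{dq^\top}{dr}=-q^\top[z(T-r)]L,\qquad q(0)=e_i.\tag{5}$$

Thus $\Phi(T)$ is the transition matrix of the random walk when its jump rates at each node are multiplied by a time-dependent *speed* in $[0,1]$. We call any such matrix *realizable* in time $T$. Products of realizable matrices are realizable, and their times add.

For $\alpha>0$, set

$$p=\rho+\alpha\mu,\qquad w=\alpha\mu/p.\tag{6}$$

Then $p^\top[w]L=0$, so the speeds $w$ preserve $p$. Both proofs follow the density $y=sq/p$ while $\alpha$ decreases in reversed time. Initially $\alpha$ is so large that $y\le\mathbf 1$. At the end $p$ is close to $\rho$, and we need $y$ not to exceed $1$ by much.

Since $\sum_jp_jy_j=s$, the set $B=\{j:y_j>1\}$ always satisfies

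$$\rho(B)+\alpha\mu(B)=p(B)\le s.\tag{7}$$

Any excess density therefore lies on a group of small expertise. We measure the excess by $\|h(y)\|_p^2$, where

$$h(y)=\max\{y^\beta-1,0\}$$

and $\beta\ge1$ is chosen in each proof. The function $h$ is convex and nonnegative on $[0,\infty)$.

### The proof of Theorem 2

The argument uses the truncation method of [8] with a moving reference measure. Monotone reference measures also appear in [12].

The solution of (4) is $z=w$, with $\alpha=\frac14\delta\rho_{\min}e^{\kappa t}$ in (6). In reversed time, $dp/dr=-\kappa\alpha\mu$, and $\alpha=s/\mu_{\min}$ at $r=0$. Put

$$\lambda=\lambda(s),\qquad\beta=\frac{\lambda}{2\kappa},\qquad F=h^2,\qquad \Xi(r)=\sum_jp_jF(y_j).$$

Then $\Xi(0)=0$ and $F$ is continuously differentiable. By (5), $d(py)^\top/dr=-\alpha y^\top[\mu]L$. Hence

$$\frac1\alpha\frac{d\Xi}{dr}=-y^\top[\mu]LF'(y)+\kappa\sum_j\mu_j\big(y_jF'(y_j)-F(y_j)\big).$$

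Write $f=h(y)$. Subtracting $\mu^\top L\,(yF'(y)-F(y))=0$ gives

$$\begin{aligned}y^\top[\mu]LF'(y)&=\sum_{l,j}\mu_lW_{lj}\big(F(y_l)-F(y_j)-F'(y_j)(y_l-y_j)\big)\\&\ge\sum_{l,j}\mu_lW_{lj}(f_l-f_j)^2=2f^\top[\mu]Lf\ \ge\ 2\lambda\|f\|_\mu^2 .\end{aligned}$$

The first inequality holds because convexity of $h$ gives $F'(y_j)(y_l-y_j)\le2f_j(f_l-f_j)$. The second follows from (7).

Moreover, $y_jF'(y_j)=2\beta f_j(f_j+1)$. Using (7) again,

$$\frac{d\Xi}{dr}\le\alpha\lambda\sum_{j\in B}\mu_j(f_j-f_j^2)\le\frac{\lambda s}4 .$$

Therefore $\Xi(T)\le\lambda sT/4=s\beta\Lambda/2$.

Now take $r=T$, where $p\le(1+\delta/4)\rho$. Since $y^{2\beta}\le2y+2F(y)$,

$$\sum_jq_jy_j^{2\beta-1}=\frac1s\sum_jp_jy_j^{2\beta}\le2+\beta\Lambda .$$

By (2) and Jensen's inequality,

$$\operatorname{Var}[x_i(T)]\le\frac{1+\delta/4}{s}\sum_jq_jy_j\le\frac{1+\delta/4}s\,(2+\beta\Lambda)^{1/(2\beta-1)} .$$

Let $a=\Lambda/\delta\ge\log 8>2$. Then $2+\beta\Lambda=2+12a\log a\le a^5$ and $2\beta-1\ge20\delta^{-1}\log a$. The variance is thus at most $e^{\delta/2}/s\le(1+\delta)/s$.

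Finally, on a reversible network $\lambda(s)$ is an eigenvalue of some $L_A$ with $\rho(A)\le s$. Hence $1/\lambda(s)\le\|L_A^{-1}\|_\infty\le\tau(s)$. ∎

### The proof of Theorem 3

On a directed network, excess density can leave a group quickly while remaining concentrated. We will disperse it by making a random set of agents temporarily stubborn. Lemma 4 shows that the excess must vary *along the paths* of the walk. Lemma 5 converts this variation into a loss of norm.

Put

$$\eta=\frac\delta{16},\quad s'=(1-\eta)s,\quad \ell=\lceil\log_2n\rceil+1,\quad \bar\tau=2\tau(s)\Big(3+\log_2\frac1{\mu_{\min}}\Big).$$

For the two lemmas, fix $\alpha,b>0$, take $p,w$ from (6), and let $u=\alpha\mu$. Let $Y$ be the walk with generator $Q=-[w]L$. It is stationary under the unnormalized expectation $\mathbb E_p=\sum_ip_i\mathbb E_i$. For $f\in\mathbb R^n$, define the variance along a path,

$$D(f)=\min_{c\in\mathbb R}\frac1b\int_0^b(f(Y_t)-c)^2dt=\frac1{2b^2}\int_0^b\!\!\int_0^b(f(Y_t)-f(Y_{t'}))^2dt\,dt' .$$

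Time averaging is also used in [13] to relate relaxation and hitting times of non-reversible chains.

**Lemma 4.** *If $p(\operatorname{supp}f)\le s'$, then*

$$\|f\|_u^2\le\frac4\eta\,\mathbb E_pD(f)+\frac{16\bar\tau}b\|f\|_p^2 .$$

*Proof.* We first show that every nonempty $A$ with $\rho(A)\le s$ satisfies

$$\mu_A^\top L_A^{-1}\le\bar\tau\mu_A^\top.\tag{8}$$

Entry $j$ of $\mu_A^\top e^{-tL_A}$ is at most $\mu_j$, by stationarity. It is also at most $\|e^{-tL_A}\|_\infty\le2^{-\lfloor t/(2\tau(s))\rfloor}$, by Markov's inequality and submultiplicativity. Its integral is therefore at most $2\tau(s)\sum_{k\ge0}\min\{\mu_j,2^{-k}\}\le\bar\tau\mu_j$, which proves (8).

Assume $f\neq0$ and define

$$g=\int_0^b\frac{2(b-t)}{b^2}e^{tQ}f\,dt,\qquad\Delta=\|f-g\|_p^2 .$$

Jensen's inequality and stationarity give

$$\Delta\le\int_0^b\frac{2(b-t)}{b^2}\,\mathbb E_p(f(Y_0)-f(Y_t))^2dt=2\mathbb E_pD(f).\tag{9}$$

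Integration by parts gives $Qg=-\frac2bf+\frac2{b^2}\int_0^be^{tQ}f\,dt$. Since $e^{tQ}$ contracts $\|\cdot\|_p$, we have $\|g\|_p\le\|f\|_p$ and $\|Qg\|_p\le4\|f\|_p/b$.

Let $B=\operatorname{supp}f$, $a=\Delta/(\eta s)$ and $A=B\cup\{j:g_j^2>a\}$. Outside $B$ we have $g=g-f$, so $p(A\setminus B)\le\eta s$. (If $\Delta=0$, this set is empty.) Hence $\rho(A)\le p(A)\le s$.

The vector $v=g^2-a\mathbf 1$ is nonpositive outside $A$. So, for $i\in A$,

$$(L_Av_A)_i\le(Lv)_i=\sum_jW_{ij}(g_i^2-g_j^2)\le2|g_i(Lg)_i| .$$

Apply $L_A^{-1}\ge0$, sum over $B$ with weights $u$, and use (8):

$$\sum_{j\in B}u_jv_j\le2\bar\tau\sum_ju_j|g_j(Lg)_j|=2\bar\tau\sum_jp_j|g_j(Qg)_j|\le\frac{8\bar\tau}b\|f\|_p^2 .$$

Since $a\,u(B)\le(1-\eta)\Delta/\eta$, it follows that

$$\|f\|_u^2\le2\Delta+2\sum_{j\in B}u_jg_j^2\le\frac{2\Delta}\eta+\frac{16\bar\tau}b\|f\|_p^2 .$$

Now use (9). ∎

The next construction borrows two ideas. Overlapping sets are likely to select the same random representative, as in min-wise hashing [14]. A Markov process can mimic the one-time marginals of a path-dependent process, as in [15].

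**Lemma 5.** *There is a random matrix $\Psi$ with finitely many values, each realizable in time at most $(\ell+3)b$ and satisfying $p^\top\Psi=p^\top$, such that $\Psi^*=[p]^{-1}\Psi^\top[p]$ obeys*

$$\mathbf E\|\Psi^*f\|_p^2\le\|f\|_p^2-\frac{\mathbb E_pD(f)}{24\ell^2}\qquad\text{for all }f .$$

*Here $\mathbf E$ averages over $\Psi$.*

*Proof.* Independently of each other and of $Y$, draw $K$ uniformly from $\{0,\dots,\ell-1\}$ and $J$ uniformly from $\{1,\dots,\ell\}$. Form a set $S$ by including each agent independently with probability $2^{-J}$. We first fix $K$ and $S$.

*Trapping.* Let $\bar t=(K+2)b$ and

$$H=\min\big\{\bar t,\ \inf\{t\ge Kb:Y_t\in S\}\big\}.$$

The transition matrix $\Psi'$ from $Y_0$ to $Y_H$ is realizable: use the speeds $w$ for time $Kb$, then set the speeds on $S$ to zero for a further time $2b$.

*Restoring $p$.* For $0\le r\le2b$, define

$$\nu_j(r)=\mathbb P_p\big(Y_{\min\{H+r,\bar t\}}=j\big),\qquad \hat\nu_j(r)=\mathbb P_p\big(Y_{H+r}=j,\ H+r<\bar t\big).$$

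Then $0\le\hat\nu\le\nu$, $\nu(0)^\top=p^\top\Psi'$ and $\nu(2b)=p$. Dynkin's formula gives $d\nu^\top/dr=\hat\nu^\top Q$ almost everywhere. Thus $\nu$ solves the differential equation in (5) with the speeds $w\hat\nu/\nu\in[0,1]^n$, where $0/0=0$. These speeds realize, in time $2b$, a matrix $\Psi''$ with $\nu(0)^\top\Psi''=p^\top$. The product $\Psi=\Psi'\Psi''$ preserves $p$ and takes time $(K+4)b\le(\ell+3)b$.

*Loss of norm.* Let $\psi(j)$ be the conditional mean of $f(Y_0)$ given $Y_H=j$, under $\mathbb P_p$. Each entry

$$(\Psi^*f)_l=\sum_j\frac{\nu_j(0)\Psi''_{jl}}{p_l}\,\psi(j)$$

is an average of $\psi$. By Jensen's inequality and orthogonality,

$$\|\Psi^*f\|_p^2\le\|\psi\|_{\nu(0)}^2=\|f\|_p^2-\mathbb E_p(f(Y_0)-\psi(Y_H))^2 .$$

Let $X_t$ be the node at which the rule $H$ stops the shifted path $Y_{t+\cdot}$. Let $\mathcal C$ be the event that $X_t$ is the same for all $t\in[0,b]$. By stationarity,

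$$\mathbb E_p(f(Y_0)-\psi(Y_H))^2=\mathbb E_p\,\frac1b\int_0^b(f(Y_t)-\psi(X_t))^2dt\ \ge\ \mathbb E_p[1_{\mathcal C}D(f)] .$$

It remains to show that, for each fixed path, $\mathcal C$ has probability at least $1/(24\ell^2)$ over $K,J,S$.

*A common trap.* Let $R_k$ be the set of nodes visited during $[kb,(k+1)b]$. Some $k\le\ell-1$ satisfies $|R_{k+1}|\ge|R_k|/2$, since otherwise $|R_\ell|<n2^{-\ell}<1$. For this $k$, put $U=R_k\cup R_{k+1}$, so that $|U|\le3|R_{k+1}|$.

With probability $\ell^{-2}$, we have $K=k$ and $2|U|\le2^J<4|U|$. Given this, the probability that $S\cap U$ is a single node lying in $R_{k+1}$ equals

$$|R_{k+1}|\,2^{-J}(1-2^{-J})^{|U|-1}\ge\frac{|U|}3\cdot\frac1{4|U|}\cdot\frac12=\frac1{24}.$$

On that event, every shifted rule starts looking for $S$ during $[kb,(k+1)b]$ and finds it by time $(k+2)b$. All of them stop at the single node of $S\cap U$, so $\mathcal C$ holds. ∎

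We now prove the theorem in two steps.

*Step 1: a bound involving $\mu_{\min}$.* This step does not use $W\mathbf 1\le\mathbf 1$. Take $\Lambda$ from Theorem 2 and a large absolute constant $C_0$. Set

$$\beta=\frac{C_0\Lambda}\delta,\quad\gamma=\frac\eta{96\ell^2},\quad\varepsilon=\frac\gamma{4\beta},\quad N=\Big\lceil\frac{4\Lambda}\varepsilon\Big\rceil,\quad b=32\gamma N\bar\tau .$$

Whenever $p(\operatorname{supp}f)\le s'$, the two lemmas give

$$\mathbf E\|\Psi^*f\|_p^2\le\sum_jp_jf_j^2\Big(1-\gamma w_j+\frac1{2N}\Big)\le\Big(1+\frac1N\Big)\sum_jp_jf_j^2(1-\gamma w_j).\tag{10}$$

For $0\le m\le N$, let $\alpha_m=(1+\varepsilon)^{-m}s/\mu_{\min}$, and let $p^m,w^m$ be the corresponding vectors (6). Since $(1+\varepsilon)^N\ge e^{2\Lambda}\ge4e^\Lambda$, we have $\alpha_N\le\eta\rho_{\min}$ and so $p^N\le(1+\eta)\rho$.

Draw $\Psi_1,\dots,\Psi_N$ independently from Lemma 5, using $\alpha_m$ for $\Psi_m$. Fix an agent $i$ and put

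$$(q^m)^\top=e_i^\top\Psi_1\cdots\Psi_m,\qquad y^m=s'q^m/p^m,\qquad\Xi_m=\|h(y^m)\|_{p^m}^2 .$$

Then $\Xi_0=0$.

Consider round $m$, and abbreviate $w=w^m$. Since $p^{m-1}=(1+\varepsilon w)p^m$, we have

$$y^m=\Psi_m^*\hat y,\qquad\text{where }\ \hat y=s'q^{m-1}/p^m=(1+\varepsilon w)y^{m-1}.$$

The vector $f=h(\hat y)$ is supported on $B=\{j:\hat y_j>1\}$, and $p^m(B)\le s'$. The matrix $\Psi_m^*$ is row-stochastic, so convexity gives $0\le h(y^m)\le\Psi_m^*f$.

We compare $f$ with $g=h(y^{m-1})$. For $j\in B$,

$$1+g_j\ge(1+\varepsilon w_j)^{-\beta}(1+f_j)\ge(1-\gamma w_j/4)(1+f_j).$$

Together with $g_j^2\ge f_j^2+2f_j(g_j-f_j)$, this yields

$$(1-\gamma w_j)f_j^2\le g_j^2+\frac{\gamma w_j}2(f_j-f_j^2)\le g_j^2+1 .$$

Apply (10) conditionally on the earlier rounds, and use $p^m\le p^{m-1}$:

$$\mathbf E\,\Xi_m\le(1+1/N)(\mathbf E\,\Xi_{m-1}+s).$$

Thus $\mathbf E\,\Xi_N\le3Ns$.

The law of the matrices does not depend on $i$. Summing over $i$, we find one realization for which $\Xi_N\le3nNs$ for every agent. For this realization and all $i,j$,

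$$\log y^N_j\le\frac1\beta\log\Big(1+\sqrt{3nNs/\rho_{\min}}\Big).$$

Here $N=O(C_0\Lambda^2\ell^2\delta^{-2})$ and $\ell=O(\Lambda)$, while $ns/\rho_{\min}$ and $1/\delta$ are at most $e^\Lambda$. The right side is therefore $O(\delta(\Lambda+\log C_0)/(C_0\Lambda))$, which is at most $\eta$ for large $C_0$. It follows that

$$(\Psi_1\cdots\Psi_N)_{ij}\le\frac{(1+\eta)e^\eta}{1-\eta}\,\frac{\rho_j}s\le e^{\delta/4}\frac{\rho_j}s.\tag{11}$$

This product is realizable in time

$$N(\ell+3)b=O(\delta^{-3}\Lambda^5\ell^3\tau(s))=O(\delta^{-3}\Lambda^8\tau(s)).$$

*Step 2: removing $\mu_{\min}$.* We design the schedule for a perturbed network, as in PageRank [16], and run it on the true one. For a large absolute constant $C_1$, let

$$\omega=e^{-C_1\Gamma},\qquad\widetilde W=W+\frac\omega n\mathbf 1\mathbf 1^\top .$$

Tildes mark the quantities of this network. The balance equations give $\tilde\mu_{\min}\ge\omega/(2n)$, so $\tilde\Lambda\le(C_1+2)\Gamma$.

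Note that $e^\Gamma\ge8\tau(s)/\delta$. If $\rho(A)\le s$ and $v=L_A^{-1}\mathbf 1$, then

$$\tilde L_Av\ge(1-\omega\tau(s))\mathbf 1\ge\tfrac12\mathbf 1 .$$

Hence $\tilde\tau(s)\le2\tau(s)$. Step 1 now gives a schedule for which $\tilde\Phi(T)$ satisfies (11), with

$$T=O\big((C_1+2)^8\delta^{-3}\Gamma^8\tau(s)\big).$$

In particular, $\omega T/\delta=O((C_1+2)^8\Gamma^8e^{(4-C_1)\Gamma})$. Since $\Gamma>2$, this is at most $1/4$ for large $C_1$.

Finally, $\omega I-[z]\tilde L\ge-[z]L$ entrywise, and both matrices have nonnegative off-diagonal entries. The comparison principle for positive linear systems gives $\Phi(T)\le e^{\omega T}\tilde\Phi(T)$. Therefore

$$\Phi_{ij}(T)\le e^{\delta/2}\rho_j/s<(1+\delta)\rho_j/s .\qquad∎$$

**Remark 1.** The last inequality is strict. By continuity, zero susceptibilities can be replaced by sufficiently small positive ones, as the model of [4] requires.

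## IV. Examples

In all four examples $\sigma_i=1$ and $n$ is large. The minimum variance is $1/n$.

*The star: constant profiles are exponentially slower.* Let $W_{jc}=1$ and $W_{cj}=1/(n-1)$, where $c$ is the center and $j$ is any leaf. This network is reversible, with $\mu_c=1/2$, $\mu_j=1/(2(n-1))$ and $\tau(n/2)\le4$. Theorem 2, with $s=n/2$ and $\delta=1$, brings every variance down to $4/n$ in time $O(\log n\log\log n)$.

Suppose a constant profile does the same in time $T$, and let $\zeta$ be its least leaf susceptibility. Then

$$\dot\Phi_{cc}\ge-\Phi_{cc}+\zeta(1-\Phi_{cc}),$$

so $\Phi_{cc}\ge\zeta/2$ at all times. The center's variance forces $\zeta\le4/\sqrt n$. The slowest leaf has variance at least $e^{-2\zeta T}$, so

$$T\ge\frac{\log(n/4)}{2\zeta}\ge\frac{\sqrt n}8\log\frac n4 .$$

Admissible profiles in $\mathcal Z^*$ have $\zeta\le1/(n-1)$, and so need time at least $\frac{n-1}2\log\frac n4$.

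*The complete graph: one logarithm is necessary.* Let $W_{ij}=1/n$. Then $\tau(n/2)\le2$, while (3) applied to a singleton gives $T^*(n/4)\ge\frac12\log(n/4)$. The bound of Theorem 2 is thus sharp here up to a factor $O(\log\log n)$.

*The directed cycle: symmetry must be broken.* Let $W_{i,i+1}=1$, with indices modulo $n$. Then $\tau(s)=\lfloor s\rfloor$, and Theorem 3 reaches variance $4/n$ in time $O(n\log^8n)$.

Suppose instead that all agents have the same susceptibility at each time, as they do on $\mathcal Z^*$ and under (4). Each row of $\Phi(T)$ is then a Poisson law of mean at most $T$, wrapped around the cycle. By Chebyshev's inequality, it puts mass at least $3/4$ on at most $4\sqrt T+1$ nodes. The variance is at least $9/(16(4\sqrt T+1))$, so the same goal needs $T=\Omega(n^2)$.

*A chain of command: sparsity does not help.* On the path $1,\dots,n$, let $W_{i,i-1}=2/3$ and $W_{i,i+1}=1/3$. The mean passage time from $i$ to $i+1$ is $3(2^i-1)$. Because of the drift, an interval of $k$ nodes that avoids node $1$ is left in mean time at most $3k$. Hence $2^k\le\tau(k)\le6\cdot2^k$ for integers $1\le k<n$.

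Apply Proposition 1 with $(s,\delta)=(k-1,\frac1{k-1})$ and Theorem 3 with $(s,\delta)=(k+1,\frac1k)$. For $2\le k\le n-2$,

$$\frac{2^k}{8k}\le T^*(k)=O\big(k^3(k+\log n)^8\,2^k\big).$$

Although each agent has at most two neighbors, every schedule needs time exponential in $n$ to bring all agents within a fixed factor of the minimum variance.

## V. Conclusions

For bounded, opinion-independent susceptibilities and uncorrelated errors, the time needed to make every agent accurate is governed by the exit times of groups with little expertise. This holds on every strongly connected network, up to polylogarithmic factors and a fixed relative slack in expertise. Holding the susceptibilities on the optimal ray of [4] can be exponentially slower than this limit. On reversible networks, moving their odds along the same ray nearly attains it.

Several questions remain open. The best exponent of $\Gamma$ in Theorem 3 lies between one and eight. The schedule in that theorem uses the whole network, and we do not know whether a distributed rule can replace it. Susceptibilities that react to the opinions themselves are outside the scope of the lower bound.

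## Appendix

### A. Proof of Proposition 1

Let $v(t)=e^{-tL_A}\mathbf 1$. Since $L_A\mathbf 1\ge0$, we have $L_Av=e^{-tL_A}L_A\mathbf 1\ge0$. As $z\le\mathbf 1$, it follows that

$$\dot v=-L_Av\le-[z_A]L_Av .$$

The vector with entries $g_i(t)=\sum_{j\in A}\Phi_{ij}(t)$ is a nonnegative solution of (1). Hence

$$\dot g_A\ge-[z_A]L_Ag_A,\qquad g_A(0)=v(0).$$

The comparison principle gives $g_A\ge v$. By the Cauchy–Schwarz inequality and (2), $g_i^2\le\rho(A)\operatorname{Var}[x_i(t)]$. This proves (3).

Now suppose that every variance is at most $1/((1+\delta)s)$ at time $T$, and let $\rho(A)\le s$. By (3),

$$\|e^{-TL_A}\|_\infty\le(1+\delta)^{-1/2}\le1-\delta/4 .$$

Submultiplicativity then gives

$$\|L_A^{-1}\|_\infty\le\int_0^\infty\|e^{-tL_A}\|_\infty\,dt\le T\sum_{k\ge0}(1-\delta/4)^k=\frac{4T}\delta .$$

Maximizing over $A$ yields $T\ge\delta\tau(s)/4$. ∎
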